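# Menus versus Questions: A Tight Worst-Case Trade-Off for Multi-Way Search with a Fixed Menu Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-way search, a system finds one of $n$ items by showing menus of at most $k$ categories. The user picks any category that contains the target, or says that none does. Bhamidipati, Kveton, and Muthukrishnan gave a greedy policy whose worst-case number of questions is within a logarithmic factor of the optimum $\mathsf{OPT}_k$. We determine how far this guarantee can be improved by a stored system of menus, even with unlimited time to design it. For every fixed $k\ge2$ and all $0\le j\le\log_2 n$, the number of menus needed to guarantee $\mathsf{OPT}_k+j$ questions is, on the worst instance,
$$2^{\Theta\left((j+2)\,n^{1/(j+2)}\right)}.$$
For $j=0$ it is $k^{(1+o(1))\sqrt{2n}}$. The upper bounds are attained by trees, and the lower bounds hold even if branches share menus. Hence polynomially many menus suffice on all instances if and only if $\Omega(\log n)$ extra questions are allowed. We also show that, for fixed $k\ge 2$, approximating $\mathsf{OPT}_k$ within any additive constant is PSPACE-hard.

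## 1 Introduction

Many catalogs are browsed through menus. A menu lists a few categories, and each choice leads to another menu, until a single item is left. The menus form a *search tree*, which is designed once and then serves many users.

Bhamidipati, Kveton, and Muthukrishnan (2013) asked for the search tree that finds every item in the fewest questions, when a menu holds $k$ categories. Their algorithm `DoubleGreedy` comes within a factor of about $\frac{e}{e-1}\ln n$ of the optimum $\mathsf{OPT}_k$. For polynomial-time algorithms, a logarithmic factor is unavoidable already at $k=1$, unless P = NP (Laber and Nogueira 2004). But the tree can be built offline, so a designer might hope to close the gap with more computation. For $k=1$ this works, because there is always an optimal tree with $2n-1$ nodes.

In this paper, we show that it fails for every $k\ge2$. Two categories in a menu may overlap, so two users with the same target may take different branches. The designer can avoid this by showing one category at a time, but may pay for it in questions. We determine the rate at which questions can be exchanged for menus.

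We make three contributions, all for fixed $k\ge2$ and menus of at most $k$ categories. First, we show how to turn an optimal policy into a tree that asks at most $j$ extra questions and has $2^{O((j+2)n^{1/(j+2)})}$ nodes.

Second, we construct instances that match this bound, up to the constant in the exponent, for all $j\le\log_2 n$. Thus the worst-case size is $2^{\Theta(\sqrt n)}$ with no extra question, $2^{\Theta(n^{1/3})}$ with one, $2^{\Theta(n^{1/4})}$ with two, and so on. These lower bounds need no complexity assumption. We also find that the best approximation factor achievable with $n^c$ menus is $1+\Theta(1/(c\log c))$ for large constants $c$.

Third, we use the same construction to show that deciding whether $\mathsf{OPT}_k\le T$ is PSPACE-complete, and remains PSPACE-hard with any constant additive gap.

## 2 Search with stored menus

An *instance* is a set $\mathcal H$ of $n$ items and a family of $m$ categories, which are subsets of $\mathcal H$. No two items belong to exactly the same categories. A *question* is a nonempty set of at most $k$ categories. An answer is *valid* for an item $o$ if it is a category in the question that contains $o$, or if it is *Other* and no such category exists. The *version space* is the set of items for which all answers so far are valid.

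We fix two conventions. First, the answerer may give any valid answer, and the worst case is taken over these choices as well as over the target. Second, a menu may have blank slots. Bhamidipati et al. write questions with exactly $k$ categories, and the two conventions agree once $k-1$ empty categories are added. Our lower bounds therefore hold under either convention, while our upper bounds use blank slots.

### 2.1 Search graphs

A *search graph* is a finite directed acyclic graph with a root. Each internal node is labeled by a question and has at most one outgoing edge per answer. Each sink is labeled by an item. For every item $o$, every walk from the root that follows answers valid for $o$ must be defined and end in a sink labeled $o$. We call such a complete walk a *run for $o$*. Since a sink has one label, the answers in a run for $o$ cannot all be valid for another item.

The *depth* of the graph is the maximum number of questions in a run, and its *size* is its number of nodes. A *search tree* is a search graph that is a tree. The minimum depth is $\mathsf{OPT}_k$.

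Let $s_k(n,j)$ be the smallest $s$ such that every instance with at most $n$ items has a search graph of depth at most $\mathsf{OPT}_k+j$ and size at most $s$. This is the quantity that we study. We write $\log$ for $\log_2$ and $[t]$ for $\{1,\dots,t\}$.

## 3 Algorithm

For nonempty $U\subseteq\mathcal H$, let $d(U)$ be the minimum depth when the target is known to lie in $U$. Clearly $d(U')\le d(U)$ for $U'\subseteq U$. Since items are distinct, $U$ also has a *binary tree*, which shows one category at a time, has depth at most $|U|-1$, and has one leaf per item. In all trees, we omit branches that no run uses.

Our method imitates an optimal policy under two budgets. The budget $j$ counts extra questions. The budget $b$ counts the times that the user may pick one of several categories. If some category in the optimal question misses few items, we show it alone. The answer *Other* may then cost an extra question, but it leaves a small version space. If every category misses many items, we show the whole question, and any pick eliminates many items.

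**Algorithm 1** $\mathtt{Build}(U,b,j)$.

> **Inputs:** version space $U$, integers $b,j\ge0$ with $|U|\le\binom{b+j+2}{j+2}$
>
> 1. If $d(U)\le b$, return an optimal tree for $U$.
> 2. Let $\mathcal A$ be the first question of an optimal tree for $U$, with the categories disjoint from $U$ removed.
> 3. If some $A\in\mathcal A$ has $|U\setminus A|\le\binom{b+j+1}{j+1}$, ask $\{A\}$.
>    - On answer $A$, continue with $\mathtt{Build}(U\cap A,b,j)$.
>    - On *Other*, continue with $\mathtt{Build}(U\setminus A,b,j-1)$ if $j\ge1$, and with a binary tree for $U\setminus A$ if $j=0$.
> 4. Otherwise, ask $\mathcal A$.
>    - On answer $A$, continue with $\mathtt{Build}(U\cap A,b-1,j)$.
>    - On *Other*, continue with $\mathtt{Build}(U\setminus\bigcup\mathcal A,b,j)$.
>
> **Output:** a search tree for $U$

The algorithm needs optimal questions, so it is not efficient. Its purpose is to show that small trees exist.

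## 4 Analysis

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for all integers $k\ge2$, $n\ge2$, and $0\le j\le\log n$, with $r=j+2$,*
$$2^{\gamma\, r\,n^{1/r}}\;\le\; s_k(n,j)\;\le\;(4k)^{r\,n^{1/r}}.\tag{1}$$
*Moreover, for fixed $k\ge2$ and $n\to\infty$,*
$$s_k(n,0)=k^{(1+o(1))\sqrt{2n}}.\tag{2}$$
*The upper bounds are attained by trees. The lower bounds hold on instances with $O(n)$ categories.*

The proof has three steps. First, we analyze Algorithm 1. Second, we give a short construction that forces overlapping menus when no extra question is allowed. Third, we build instances in which the answerer can charge a full question for each of $j+1$ attempts to avoid overlap.

### 4.1 Upper bound

**Proposition 1.** *If $|U|\le\binom{b+j+2}{j+2}$, then $U$ has a search tree of depth at most $d(U)+j$ and size at most $2|U|k^b$.*

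**Proof:** We show by induction on $|U|$ that Algorithm 1 returns a tree of depth at most $d(U)+j$ in which each item labels at most $k^b$ leaves. The size bound follows by contracting the nodes with one child.

If $d(U)\le b$, the claim holds because an item has at most $k$ valid answers to each question. So let $d(U)\ge b+1$. Then $|U|\ge2$, and the assumption on $|U|$ gives $b\ge1$. Every answer to $\mathcal A$ leaves a version space $U'$ with $d(U')\le d(U)-1$, and hence $U'\ne U$. It follows that $\mathcal A$ is nonempty and that all recursive calls are on proper subsets of $U$.

In step 3, the subtree for $U\cap A$ has depth at most $d(U)-1+j$. If $j\ge1$, then $U\setminus A$ satisfies the assumption for $(b,j-1)$, and its subtree has depth at most $d(U)+j-1$. If $j=0$, then $|U\setminus A|\le b+1$, and the binary tree has depth at most $b\le d(U)-1$. Each item enters only one of the two subtrees, so the claim holds.

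In step 4, every $A\in\mathcal A$ satisfies
$$|U\cap A|\le\binom{b+j+2}{j+2}-\binom{b+j+1}{j+1}=\binom{(b-1)+j+2}{j+2}.$$
So the induction hypothesis applies, and all subtrees have depth at most $d(U)-1+j$. An item either enters only the subtree of *Other*, or enters at most $k$ subtrees and labels at most $k^{b-1}$ leaves in each. ■

### 4.2 No extra questions

**Proposition 2.** *For all $k\ge2$ and $t\ge1$, there is an instance with $t^2/2+O(t(k+\log t))$ items on which every search graph of depth $\mathsf{OPT}_k$ has at least $k^t$ nodes.*

**Proof:** Let $h$ be the least integer with $Q=(k+1)^h>t$, and let $T=t+h$. There are three kinds of categories: $A_{i,l}$ for $i\in[t]$ and $l\in[k]$, digit categories $D_{p,l}$ for $p\in[h]$ and $l\in[k]$, and padding categories $P_1,\dots,P_T$. The following *base items* belong to all padding categories.

- For $i\in[t]$, the item $x_i$ belongs to all categories except $A_{i,1},\dots,A_{i,k}$.
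- For $i\in[t]$ and $l\in[k]$, the item $y_{i,l}$ has *index* $i$. It belongs to all $A$-categories except the $A_{i,l'}$ with $l'\neq l$.
- For $t<i\le Q$, the item $z_i$ has index $i$ and belongs to all $A$-categories.

An item with index $i$ belongs to $D_{p,l}$ if and only if the $p$-th digit of $i-1$ in base $k+1$ is $l$. Finally, for each $i\in[t]$ and $p\in[T-i]$, we add a copy of $x_i$ that is removed from $P_p$. The number of items is $tk+Q+th+t(t-1)/2$, where $Q\le(k+1)t$.

Consider asking $\mathcal A_i=\{A_{i,1},\dots,A_{i,k}\}$ for $i=1,\dots,t$. If $\mathcal A_i$ is answered by *Other*, the target is $x_i$ or one of its copies, and $T-i$ padding questions find it. If the answers are $A_{1,l_1},\dots,A_{t,l_t}$, the version space is
$$V(l_1,\dots,l_t)=\{y_{1,l_1},\dots,y_{t,l_t},z_{t+1},\dots,z_Q\}.$$
It has one item per index, so $h$ digit questions finish the search. Hence $\mathsf{OPT}_k\le T$.

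Now take any search graph of depth at most $T$. Let the answerer pick a padding category whenever one is offered. This eliminates no base item. Call the remaining questions *proper*. We claim that, for $i\le t$, if the first $i-1$ proper questions were answered by $A_{1,l_1},\dots,A_{i-1,l_{i-1}}$, then the next one is $\mathcal A_i$.

At that point the version space contains $x_i$, all $y_{i,l}$, and an item of every index. So a next proper question exists. If it is not $\mathcal A_i$, it has an answer that keeps both $x_i$ and another base item:

- If it contains $A_{i',l}$ with $i'\ne i$, that category keeps $y_{i,1}$.
- If it contains $D_{p,l}$, that category keeps an item with a suitable index.
- Otherwise it is a subset of $\mathcal A_i$ that omits some $A_{i,l}$, and *Other* keeps $y_{i,l}$.

Give this answer and continue with target $x_i$. Another proper question is needed to eliminate the other base item. The copies of $x_i$ can only be eliminated by the answers $P_1,\dots,P_{T-i}$, one each. The run has at least $(i+1)+(T-i)>T$ questions. This contradiction proves the claim.

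So each $\mathbf l\in[k]^t$ leads, after at least $t$ questions, to a node $g(\mathbf l)$ at which all $Q$ items of $V(\mathbf l)$ remain. Each of them labels a sink within $h$ steps of $g(\mathbf l)$. At most $(k+1)^h=Q$ sinks lie within $h$ steps of any node. Therefore $g(\mathbf l)$ determines $V(\mathbf l)$, and hence $\mathbf l$. ■

### 4.3 Hard instances

To withstand $j$ extra questions, we nest small gadgets. Each gadget lets the answerer choose a bit, and then lets the questioner choose a bit. If the questioner departs from this order, the answerer can waste a question and move on to a gadget that is still untouched.

Fix $L\ge1$ and $j\ge0$. Let $\varphi$ be a CNF formula with nonempty clauses over bits $\alpha_1,\beta_1,\dots,\alpha_L,\beta_L$. We write its literals as $[\alpha_i=\sigma]$ and $[\beta_i=\sigma]$, where $\sigma\in\{0,1\}$. We now define an instance $I(L,j,\varphi)$.

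**Main items and categories.** Consider words over $\{*,0,1\}$ with at most $j+1$ *digits*, that is, symbols other than $*$. Such words of length $L$ are the *main items*. Such words of length less than $L$ are the *gadgets*, and a gadget of length $i-1$ has *level* $i$. The prefixes of a main item $x$ of lengths $0,\dots,L-1$ are the *gadgets of $x$*.

Each gadget $v$ has six categories $A_v^0,A_v^1,B_v^0,B_v^1,F_v^0,F_v^1$. If $v$ is not a gadget of $x$, then $x$ belongs to all six. If $v$ is the gadget of $x$ at level $i$, the memberships of $x$ depend on the symbol $x_i$:

| $x_i$ | Categories of $v$ that contain $x$ | Basic requirements of $x$ at $v$ |
|---|---|---|
| $*$ | $A_v^0,\ A_v^1,\ B_v^0,\ B_v^1$ | $\{A_v^0,A_v^1\}$ and $\{B_v^0,B_v^1\}$ |
| $0$ | $A_v^0,\ F_v^0,\ F_v^1$ | $\{A_v^0\}$ and $\{F_v^0\}$ |
| $1$ | $A_v^1,\ F_v^0,\ F_v^1$ | $\{A_v^1\}$ and $\{F_v^1\}$ |

There are also $18L$ padding categories $P_p$, which contain all main items.

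**Requirements.** A requirement of $x$ is a nonempty set of categories that contain $x$. There are two kinds.

The *basic requirements* are the sets in the table and the singletons $\{P_p\}$. They are pairwise disjoint, and their number is
$$T=20L.$$

A clause of $\varphi$ gives a *clause requirement* of $x$ if $x_i=*$ for every $i$ such that $\alpha_i$ or $\beta_i$ occurs in the clause. It is obtained by replacing $[\alpha_i=\sigma]$ with $A_v^\sigma$ and $[\beta_i=\sigma]$ with $B_v^\sigma$, where $v$ is the gadget of $x$ at level $i$.

**Twins.** For each main item $x$ and each requirement $R$ of $x$, we add a *twin* that belongs to the same categories as $x$, except those in $R$. Items with identical memberships are merged. Distinct main items are never merged, because they differ at the gadget where their words part.

**Proposition 3.** *In every run for a main item $x$, each requirement of $x$ contains a category that is picked.*

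**Proof:** An answer that is valid for $x$ and is not a category in $R$ is also valid for the twin defined by $R$. That twin must be eliminated. ■

In a run for $x$, call a question *useful* if its answer is the first pick from some basic requirement of $x$, and *wasted* otherwise. By Proposition 3 and disjointness,
$$\text{length of the run}=T+\text{number of wasted questions}.\tag{3}$$

**Proposition 4.** *If $\forall\alpha_1\exists\beta_1\cdots\forall\alpha_L\exists\beta_L\,\varphi$ is true, then $I(L,j,\varphi)$ has $\mathsf{OPT}_k=T$ for every $k\ge2$.*

**Proof:** Equation 3 gives $\mathsf{OPT}_k\ge T$. For the converse, fix a winning strategy for choosing the bits $\beta_i$, and start with the empty word $v$.

At level $i$, ask $\{A_v^0,A_v^1\}$, and define $\alpha_i$ by the answer $A_v^{\alpha_i}$. Compute $\beta_i$ from the strategy and ask $\{B_v^{\beta_i},F_v^{\alpha_i}\}$. Append $*$ to $v$ if the first category is picked, and append $\alpha_i$ if the second is. Stop after level $L$ or at the first answer *Other*.

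Let the target $o$ be a main item $x$ or a twin of $x$. Every picked category contains $x$. By the table, $v$ remains a prefix of $x$, and every question includes a category that contains $x$.

Suppose that *Other* never occurs. Then $v=x$ at the end. The picked categories meet the basic requirements at all gadgets of $x$. They also meet all clause requirements, since the bits satisfy $\varphi$. So $o$ is $x$ or its twin for some $\{P_p\}$. Asking the $18L$ padding categories one at a time finds $o$.

Suppose that *Other* occurs. Then $o$ is a twin for a requirement other than the $\{P_p\}$, so $o$ belongs to all padding categories. It belongs to all six categories of a gadget if and only if that gadget is not a gadget of $x$. We can therefore find the gadgets of $x$ level by level. At each level there are at most three possibilities, and we ask their at most 18 categories one at a time. After at most $18L$ such questions, all memberships of $o$ are known.

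In both cases, at most $2L+18L=T$ questions are asked. ■

### 4.4 Adversarial answerer

The answerer builds a word $v$, starting from the empty word. Level $i$ lasts while $|v|=i-1$, and ends when she appends a symbol. She declares each level *regular* or *faulty*. She stops after level $L$ or after $j+1$ faulty levels.

Each level starts in phase 1, where the *allowed symbols* are $*$, $0$, and $1$. It may move to phase 2, where they are $*$ and a bit $\alpha_i$ of her choice. The *candidates* are the main items that begin with $v$ followed by an allowed symbol. She will append digits only in faulty levels. So $v$ has at most j digits during a level, and each allowed symbol has a candidate.

A category is *local* if it belongs to $v$, *deep* if it belongs to a gadget that properly extends $v$, and *outer* otherwise. An outer category contains either all main items that begin with $v$ or none of them.

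She answers by the first rule that applies.

*In either phase:*

1. If the question has an outer category that contains the candidates, pick it. The word and the phase do not change.
2. If it has a deep category, of a gadget $w$, pick it. Append an allowed symbol such that the new word is not a prefix of $w$. The level is faulty.

*In phase 1:*

3. If it has some $F_v^\sigma$, pick it and append $1-\sigma$. The level is faulty.
4. If it omits some $A_v^\sigma$, answer *Other* and append $\sigma$. The level is faulty.
5. Otherwise, choose the bit $\alpha_i$, pick $A_v^{\alpha_i}$, and enter phase 2.

*In phase 2:*

6. If it has some $B_v^\sigma$, pick it, set $\beta_i=\sigma$, and append $*$. The level is regular.
7. Otherwise, pick some $A_v^\sigma$ if one is offered, and answer *Other* if not. Append $*$. The level is faulty.

Rule 2 can always be carried out, because at least two symbols are allowed.

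**Proposition 5.** *Let the answerer play against a search graph for $I(L,j,\varphi)$ of depth at most $T+j$, choosing her bits in any way. Consider the end of any level, and let $x$ be any main item that begins with her current word. Then:*

*(a) All her answers so far are valid for $x$.*

*(b) In any run for $x$ that extends her walk, the last question of each faulty level is wasted. Its answer is not a category of a gadget of $x$ at a different level.*

*Moreover, she completes all $L$ levels, and at most $j$ of them are faulty.*

**Proof:** For (a), we check that each answer is valid for the candidates that remain or, if the level ends, for all main items that begin with the new word. This is immediate for rule 1. After rule 2, $w$ is not a gadget of any such item, so they all belong to the picked category. The picks in rules 3, 5, 6, and 7 are valid by the table.

When she answers *Other*, rules 1 and 2 did not apply, so only local categories matter. In rule 4, the question has none of $A_v^\sigma,F_v^0,F_v^1$, so *Other* is valid for the symbol $\sigma$. In rule 7, it has none of $A_v^0,A_v^1,B_v^0,B_v^1$, so *Other* is valid for the symbol $*$.

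For (b), the answer *Other* is always wasted. Rule 2 picks a category of a gadget that is not a gadget of $x$. Rule 3 picks $F_v^\sigma$, while $x$ requires $F_v^{1-\sigma}$. A pick in rule 7 comes from $\{A_v^0,A_v^1\}$, which rule 5 has already met. All of these questions are wasted, and the last two kinds of picks are local.

During a level there are at least two candidates, so the walk is not at a sink. The graph is finite and acyclic, so every level that starts also ends. If $j+1$ levels were faulty, we could extend her word by stars to a main item $x$, and her walk to a run for $x$. By (b) and Equation 3, this run would have more than $T+j$ questions. ■

### 4.5 Counting nodes

We now choose $\varphi$ so that the questioner has to remember the bits of the answerer.

**Proposition 6.** *Let $j\ge0$ and $\lambda\ge32$ be integers, and let $q=j+1$. There is an instance with at most $(43\lambda)^{j+2}$ items and at most $2(43\lambda)^{j+2}$ categories such that, for every $k\ge2$, we have $\mathsf{OPT}_k=40\lambda q$, and every search graph of depth at most $\mathsf{OPT}_k+j$ has at least $2^{\lambda q/2}$ nodes.*

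**Proof:** Let $t=\lambda q$ and $L=2t$, and take $I(L,j,\varphi)$ with
$$\varphi=\bigwedge_{i\in[t]}\ \bigwedge_{\sigma\in\{0,1\}}\big([\alpha_i=\sigma]\vee[\beta_{t+i}=\sigma]\big).$$
The strategy $\beta_{t+i}=1-\alpha_i$ wins. By Proposition 4, $\mathsf{OPT}_k=T=40t$.

We use the standard bound $\sum_{i\le q}\binom Mi\le(eM/q)^q$ for $1\le q\le M$. The number of main items is $N\le2^q\sum_{i\le q}\binom{2t}{i}\le(4e\lambda)^q$, and each has at most $42t$ twins. Since $q\le2^q$ and $8e<43$, the number of items is at most
$$43tN\le43\lambda\,(8e\lambda)^q\le(43\lambda)^{q+1}.$$
There are at most $LN$ gadgets, and hence at most $6LN+18L\le48tN$ categories.

Take a search graph of depth at most $T+j$. For each $\alpha\in\{0,1\}^t$, let the answerer play the first $t$ levels, using $\alpha_i$ if rule 5 applies at level $i$. This gives a walk $\rho(\alpha)$, its final node $g(\alpha)$, and a word $v(\alpha)$ of length $t$. By Proposition 5, the word has at most $j$ digits.

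Fix a pair $(g,v)$ that arises in this way, and let $K$ be the set of all $\alpha$ that produce it. Let $x$ be $v$ followed by $t$ stars. Fix one walk $\tau$ from $g$ to a sink whose answers are valid for $x$. For every $\alpha\in K$, the concatenation $\rho(\alpha)\tau$ is a run for $x$. It therefore has at most $j$ wasted questions.

For $i\in[t]$, let $u_i$ and $w_i$ be the gadgets of $x$ at levels $i$ and $t+i$. Define $\hat\alpha_i=1$ if $B_{w_i}^0$ is picked in $\tau$, and $\hat\alpha_i=0$ otherwise. The vector $\hat\alpha$ depends only on $x$ and $\tau$. We claim that each $\alpha\in K$ differs from $\hat\alpha$ in at most $j$ positions.

Fix $\alpha\in K$. Call $i\in[t]$ *bad* if one of the following holds:

- Level $i$ is faulty.
- Level $i$ is regular, and the run picks both of $A_{u_i}^0,A_{u_i}^1$ or both of $B_{w_i}^0,B_{w_i}^1$.

Each bad position gives a wasted question. In the first case it is the last question of the level. In the second it is the later of the two picks, which is a category of $u_i$ or $w_i$. By Proposition 5(b), these questions are distinct for distinct positions. So at most $j$ positions are bad.

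Suppose that $i$ is not bad. Then $x_i=x_{t+i}=*$, and the run picks $A_{u_i}^{\alpha_i}$ but not $A_{u_i}^{1-\alpha_i}$. By Proposition 3, it meets the clause requirement $\{A_{u_i}^{1-\alpha_i},B_{w_i}^{1-\alpha_i}\}$. So it picks $B_{w_i}^{1-\alpha_i}$, and hence not $B_{w_i}^{\alpha_i}$. This pick is not made in $\rho(\alpha)$. The categories of $w_i$ are deep throughout the first $t$ levels, and after picking one by rule 2, $w_i$ would not be a gadget of $x$. So the pick is made in $\tau$, and $\hat\alpha_i=\alpha_i$. This proves the claim.

Let $V=\sum_{i\le j}\binom ti\le(e\lambda)^q$. By the claim, $|K|\le V$. There are at most $2^jV$ possible words $v$. So the number of distinct nodes $g(\alpha)$ is at least
$$\frac{2^t}{2^jV^2}\ \ge\ \left(\frac{2^\lambda}{2e^2\lambda^2}\right)^{q}\ \ge\ 2^{\lambda q/2},$$
where the last step uses $2^{\lambda/2}\ge2e^2\lambda^2$ for $\lambda\ge32$. ■

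We can now prove the main result.

**Proof of Theorem 1:** Let $\nu=n^{1/r}$ and $b=\lfloor r\nu\rfloor$. Then $\binom{b+r}{r}\ge((b+r)/r)^r\ge n$. Proposition 1 gives a tree of size at most $2nk^{r\nu}$. This is at most $(4k)^{r\nu}$, because $n=\nu^r\le2^{r\nu}$.

For the lower bound in Equation 1, let $\lambda=\lfloor\nu/43\rfloor$. If $\lambda\ge32$, the instance in Proposition 6 has at most $n$ items and $2n$ categories. Since $\lambda\ge\nu/86$ and $j+1\ge r/2$, we get $\log s_k(n,j)\ge r\nu/344$. If $\lambda<32$, then $\nu<1376$. The instance with $n$ singleton categories needs $n$ sinks, and $r\le3\log n$. So $\log s_k(n,j)\ge r/3\ge r\nu/4128$. Thus $\gamma=1/4128$ works.

For Equation 2, apply Proposition 1 with $j=0$ and $b=\lfloor\sqrt{2n}\rfloor$. This gives $s_k(n,0)\le2nk^{\sqrt{2n}}$. Conversely, the largest $t$ whose instance in Proposition 2 has at most $n$ items is $t=(1-o(1))\sqrt{2n}$. That instance has $O(kt)$ categories. ■

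### 4.6 Polynomially many menus

The bounds above determine what a search graph of polynomial size can guarantee, both additively and multiplicatively.

**Corollary 1.** *Fix $k\ge2$.*

*(a) The size $s_k(n,j(n))$ is bounded by a polynomial in $n$ if and only if $j(n)=\Omega(\log n)$.*

*(b) Let $c$ be a sufficiently large constant. Every instance with sufficiently many items $n$ has a search tree of size at most $n^c$ and depth at most $\left(1+O\!\left(\frac1{c\log c}\right)\right)\mathsf{OPT}_k$. There are arbitrarily large instances on which every search graph of size at most $n^c$ has depth at least $\left(1+\Omega\!\left(\frac1{c\log c}\right)\right)\mathsf{OPT}_k$. The implied constants depend only on $k$.*

**Proof:** For (a), $s_k$ is nonincreasing in $j$, so it suffices to consider $j\le\log n$. Let $u=(\log n)/r\ge1/3$. Then $rn^{1/r}=(2^u/u)\log n$, which is $O(\log n)$ if and only if $u$ is bounded. Now apply Equation 1.

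For the first part of (b), let $b=\lfloor(c-2)\log_kn\rfloor$, so that $2nk^b\le n^c$. If $\mathsf{OPT}_k\le b$, an optimal tree has at most $nk^b$ leaves, and we are done. Otherwise, let $r=\lceil2\log n/\log c\rceil$. For large $c$ and then large $n$, we have $r\ge2$ and $b/r\ge\sqrt c$. Hence $\binom{b+r}{r}\ge c^{r/2}\ge n$. Proposition 1 applies with $j=r-2$, and
$$\frac{j}{\mathsf{OPT}_k}\le\frac{2\log k}{(c-2)\log c}.$$

For the second part, apply Proposition 6 with $\lambda=\lceil8c\log c\rceil$ and $q=j+1\to\infty$. For large $c$ we have $43\lambda<c^2$, so $n^c\le(43\lambda)^{2qc}<2^{\lambda q/2}$. A graph of size at most $n^c$ therefore has depth at least $\mathsf{OPT}_k+q=\left(1+\frac1{40\lambda}\right)\mathsf{OPT}_k$. ■

## 5 Computational complexity

For $k=1$, deciding whether $\mathsf{OPT}_k\le T$ is in NP, because an optimal tree is a short certificate. A second category in the menu changes the complexity of the problem.

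**Theorem 2.** *Fix $k\ge2$ and $j\ge0$. Given the membership table of an instance and an integer $T$, deciding whether $\mathsf{OPT}_k\le T$ is PSPACE-complete. It is PSPACE-hard to distinguish $\mathsf{OPT}_k\le T$ from $\mathsf{OPT}_k>T+j$.*

**Proof:** Since $\mathsf{OPT}_k\le n-1$, the game can be evaluated by depth-first search in polynomial space.

For hardness, let $\Psi=\forall\alpha_1\exists\beta_1\cdots\forall\alpha_\ell\exists\beta_\ell\,\psi$, where $\psi$ is in CNF. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer and Meyer 1973). Let $L=(j+1)\ell$, and divide the levels into $j+1$ consecutive blocks of length $\ell$. Let $\varphi$ be the conjunction of $j+1$ copies of $\psi$, one on each block. For fixed $j$, the instance $I(L,j,\varphi)$ can be built in polynomial time. Let $T=20L$. If $\Psi$ is true, then $\mathsf{OPT}_k=T$ by Proposition 4.

Suppose that $\Psi$ is false and that some search graph has depth at most $T+j$. In each block, let the answerer choose her bits by a strategy that falsifies $\psi$, as long as all earlier levels of the block were regular. She can do so because rule 6 has fixed the earlier bits $\beta_i$. By Proposition 5, she completes a main item $x$. Extend her walk to a run for $x$.

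A block with a faulty level gives a wasted question. In any other block, all symbols of $x$ are stars, and her bits falsify some clause. The run must meet the requirement of that clause. So at some level $i$ of the block, with gadget $v$, it picks $A_v^{1-\alpha_i}$ or $B_v^{1-\beta_i}$. It also picks $A_v^{\alpha_i}$ and $B_v^{\beta_i}$, so one of the picks at $v$ is wasted.

By Proposition 5(b), these $j+1$ wasted questions are distinct. This contradicts Equation 3. ■

The constant gap is the limit of such a result, in the following sense. Let $j(n)\to\infty$ be computable in polynomial time. If $\mathsf{OPT}_k\le T$, Theorem 1 provides a tree of depth at most $T+j(n)$ and size $2^{n^{o(1)}}$, which can be guessed and checked. So the problem with gap $j(n)$ is not PSPACE-hard under polynomial-time many-one reductions, unless $\mathrm{PSPACE}\subseteq\bigcap_{\varepsilon>0}\mathrm{NTIME}(2^{N^\varepsilon})$, where $N$ is the input length.

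## 6 Related work

The model is due to Bhamidipati, Kveton, and Muthukrishnan (2013). They bound the number of questions and the time to compute each one, but not the size of the resulting tree. We know of no earlier superlinear lower bound on size in their model.

When the answers to each question partition the items, every item needs only one leaf, and our trade-off does not arise. This is the case in generalized binary search (Dasgupta 2005; Nowak 2011). It is also the case in the basic form of partial order multiway search, where the oracle reports on each of $k$ vertices (Lu et al. 2023). Dagan et al. (2017) study another resource that falls sharply when a small additive loss is allowed. They count the questions that must be available to search nearly optimally under every prior.

The closest work on overlapping answers that we know is by Emamjomeh-Zadeh, Kempe, and Singhal (2016). A query to a vertex of a graph returns any edge on a shortest path to the target. They prove that optimal search is PSPACE-complete for directed graphs, and for undirected graphs with nonuniform costs. In their problem, the possible answers come with the query. In ours, the questioner composes the menu and can always remove the overlap, so the instance has to make that choice costly. Loff and Milovanov (2025) prove that decision tree depth is PSPACE-hard for functions given by circuits, whereas our instances are explicit tables.

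Several of our tools are standard. The twins are sensitive blocks in the sense of Nisan (1991), and Equation 3 is the usual block sensitivity argument. The Pascal recurrence in Proposition 1 resembles the size bound for decision trees of bounded rank (Ehrenfeucht and Haussler 1989). Joining two walks at a common node, as in Proposition 6, is the usual cut-and-paste method for branching programs (Wegener 2000).

## 7 Conclusions

We study how close stored menus can come to the minimal number of interactions. For fixed $k\ge2$ and $j\le\log n$, a guarantee of $\mathsf{OPT}_k+j$ questions costs $2^{\Theta((j+2)n^{1/(j+2)})}$ menus on the worst instance. With unlimited computation and polynomially many menus, the logarithmic factor of `DoubleGreedy` can thus be reduced to an additive logarithmic term, but not to an additive $o(\log n)$.

Two questions remain open. We find the exact constant in the exponent only for $j=0$. For $j\ge1$, our bounds on the exponent differ by a factor of $O(\log k)$, which matters when the menu length grows with $n$. Our hard instances also have many large and heavily overlapping categories, and it would be useful to know which properties of real catalogs rule them out.
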